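# Calibrating High-Occupancy Toll Lanes: Nearly Tight Bounds on the Number of Preference Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we ask how many preference classes are needed to calibrate the multi-segment High Occupancy Toll (HOT) lane model of Zhang, Yang and Wu. We consider one population that crosses $E\ge2$ segments and chooses among a fixed number $M\ge2$ of occupancy levels. Its preference density is bounded above and below, and the total time saved by the HOT lane is bounded. The error of a model is its largest error in a lane and occupancy share, over all tolls and latency differences. We prove that every model that fits the masses of $K$ fixed classes has worst-case error at least a constant times
$$\min\{E^{1/2}K^{-3/4},\,K^{-5/8}\}.$$
Fitting the locations of $K$ point classes as well gains at most a logarithmic factor over this bound. Conversely, $K$ randomly placed classes attain the bound up to logarithmic factors, for every $M$. A uniform grid of classes has worst-case error at least of order $K^{-1/M}$.

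## 1 Introduction

On a highway with HOT lanes, a traveler can take the ordinary lane, pay a toll, or form a carpool. The choice depends on the traveler's value of time and carpool disutilities. Setting tolls therefore requires an estimate of the joint distribution of these parameters.

Zhang, Yang and Wu [1] model this choice as a nonatomic game with $E$ segments and $M$ occupancy levels. For their case study of California I-880, they cut the preference space into a uniform grid and estimate the mass of each cell by a convex program. They note that finer grids approximate the density better, but give no rate. The goal of our work is to determine how far this calibration can be improved when the cells are replaced by arbitrary classes.

In the first part (Sec. 2–3), we prove a lower bound. We consider a single population, densities bounded above and below, and a bounded total time saving. For $E\ge2$, predicting all lane and occupancy shares within $\eta$ requires on the order of
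$$\min\{E^{2/3}\eta^{-4/3},\ \eta^{-8/5}\}\tag{1}$$
classes in the worst case, even if carpools travel free. Cutting a highway into more toll segments thus makes it harder to calibrate, up to a saturation point. We also transfer the bound to Wardrop equilibria, for models with positive values of time and for latency coefficients chosen together with the tolls.

In the second part (Sec. 4), we show that (1) is sufficient up to powers of $\log(1/\eta)$. The number of occupancy levels affects only constants and logarithms, whereas a grid needs on the order of $\eta^{-M}$ cells or more. For five segments and three levels, as on I-880, the exponent can be lowered from $3$ to $4/3$ and no further.

*Related Literature.* Equilibria with carpools and heterogeneous values of time go back at least to Daganzo [2]. Inverse optimization has been used to estimate equilibrium models [3], and recent work learns behavioral parameters from aggregate mobility data [4]. We know of no earlier bound on the number of classes needed for the model of [1].

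The closest mathematical results are in discrepancy and approximation theory. The rate $K^{-3/4}$ is classical for half-planes. It is the lower bound for their discrepancy [5], and it governs the approximation and metric entropy of their convex hull [6, 7]. For planar convex sets and the uniform measure, Schmidt [8] proved the lower bound $K^{-2/3}$, and Beck [9] matched it up to logarithms. We borrow Schmidt's idea of switching small caps of a convex set on and off independently. We combine it with the standard Plancherel estimate for the Radon transform.

Our upper bound uses hyperbolic cross approximation [10] and localized Rademacher averages [11]. Reweighted random points are known to work well in other approximation problems [12, 13].

Our contribution is the joint dependence on $K$ and $E$, and the fact that the exponents do not depend on $M$. The limiting error $K^{-5/8}$ exceeds both classical lower bounds. It does not conflict with Beck's theorem, because the density here is not required to be uniform.

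## 2 The model

Consider a population of unit demand that crosses segments $1,\dots,E$. An agent has preferences $z=(\beta,\gamma_2,\dots,\gamma_M)$. Here $\beta$ is the value of time, $\gamma_m$ is the disutility of occupancy level $m$, and $\gamma_1=0$. On segment $e$, the HOT lane saves $\delta_e$ units of time and charges $\tau_{e,m}\ge0$ to a vehicle with $m$ occupants.

**Assumption 1.**

(a) Preferences lie in $Z=[0,1]^M$ with $M\ge2$. Their density belongs to the set $\mathcal F$ of continuous probability densities with $1/B\le f\le B$, where $B>1$ is fixed.

(b) The latency differences satisfy $\sum_e|\delta_e|\le1$.

Part (a) quantifies the positivity assumed in [1]. Part (b) keeps the total time saving bounded as the highway is cut into more segments. Throughout, $K\ge3$, and $E\ge2$ except in Proposition 2. Positive constants $c,C$ may depend on $M$ and $B$, but never on $K$ or $E$.

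As in [1, Sec. 4], an agent selects the level $m$ that minimizes $\gamma_m+\varphi_m(\beta)$, where
$$\varphi_m(\beta)=\sum_{e=1}^E\min\{\beta\delta_e,\ \tau_{e,m}/m\}.$$
The agent then takes the HOT lane on segment $e$ if and only if $\beta\delta_e>\tau_{e,m}/m$. Ties in occupancy go to the smaller level. Each $\varphi_m$ is concave, $1$-Lipschitz and zero at the origin.

A *response region* is the set of agents who select a given level, and a given lane on a given segment, under some $(\delta,\tau)$. Up to ties, it has the form
$$R=\{z:\ \beta\in I,\ \ \gamma_m+\varphi_m(\beta)\le\gamma_l+\varphi_l(\beta)\text{ for all }l\},\tag{2}$$
where $I=[0,\theta]$ or $I=(\theta,1]$. Let $\mathcal R$ be the family of response regions. For a set $\mathcal M$ of probability measures on $Z$, we define
$$\operatorname{dist}(f,\nu)=\sup_{R\in\mathcal R}\Big|\int_Rf-\nu(R)\Big|,\qquad \operatorname{err}(\mathcal M)=\sup_{f\in\mathcal F}\inf_{\nu\in\mathcal M}\operatorname{dist}(f,\nu).$$
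The lane flows and occupancy counts fitted in [1] are linear combinations of the masses of response regions.

**Definition 1.** A *linear model with $K$ classes* is the set of mixtures $\sum_{k=1}^Kd_k\nu_k$ of fixed probability measures $\nu_1,\dots,\nu_K$ on $Z$.

In [1], each $\nu_k$ is uniform on a grid cell. Any other choice keeps the predicted flows linear in $d$, so the calibration program remains convex. We write
$$\varepsilon(K,E)=\min\{E^{1/2}K^{-3/4},\ K^{-5/8}\}.$$

## 3 Lower bounds for responses and equilibria

### 3.1 Best responses

Fix $a\in(0,1/4]$. Constants in this section may also depend on $a$. A *test curve* is a function
$$\varphi(\beta)=\sum_{e=1}^E\delta_e\min\{\beta,\theta_e\},\qquad \delta_e>0,\quad \sum_e\delta_e\le1,\quad \theta_e\in[1-a,1],\quad \varphi(1)\le2a.$$
Suppose that solo drivers pay $\tau_{e,1}=\delta_e\theta_e$ and carpools travel free. An agent then carpools exactly when $\gamma_*:=\min_{m\ge2}\gamma_m$ is less than $\varphi(\beta)$. For a finite signed measure $\mu$, let
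$$Q_\mu(\varphi)=\mu\{\gamma_*<\varphi(\beta)\},\qquad D(\mu)=\sup_{\text{test curves }\varphi}|Q_\mu(\varphi)|.$$
Thus $D(f-\nu)$ is an error in the carpool share. The carpoolers form $M-1$ response regions, so $D(f-\nu)\le(M-1)\operatorname{dist}(f,\nu)$.

We first show that tolls can isolate many thin triangles at once. Introduce coordinates $(x,y)$ by
$$\beta=1-a+ax,\qquad\gamma_*=a+a^2y/20.\tag{3}$$
Let $L$ be a positive integer with $L=1$ or $2L+1\le E$. Let $N$ be a positive multiple of $4L^2$. Put $x_j=j/L$ and $I_j=[x_{j-1},x_j]$. Let $t_j$ be the tent function supported on $I_j$, with height $1/N$ at the midpoint. Define
$$\Delta_j(s,b)=\{x\in I_j,\ \ 0\le y-b-s(x-x_{j-1})<t_j(x)\}$$
and the seminorm
$$\|\mu\|_*=\sum_{j=1}^L\int_3^4\!\!\int_5^6|\mu(\Delta_j(s,b))|\,db\,ds .$$

**Lemma 1.** *Every finite signed measure $\mu$ on $Z$ satisfies $\|\mu\|_*\le36\,D(\mu)$.*

We next show that these triangles distinguish exponentially many populations.

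**Lemma 2.** *Let $r=L^{1/2}N^{-3/2}$. There are constants $c_1,c_2,C_1,N_0>0$, independent of $L$ and $N$, with the following property. If $N\ge N_0$, then $\mathcal F$ contains at least $\exp(c_2N^2)$ densities whose pairwise distances in $\|\cdot\|_*$ lie in $[c_1r,\,C_1r]$.*

We can now state the main result.

**Theorem 1.** *Under Assumption 1, the following hold for all $E\ge2$ and $K\ge3$.*

*(a) Every linear model $\mathcal M$ with $K$ classes has $\operatorname{err}(\mathcal M)\ge c\,\varepsilon(K,E)$.*

*(b) The set $\mathcal M$ of all probability measures with at most $K$ support points has $\operatorname{err}(\mathcal M)\ge c\,\varepsilon(K,E)(\log K)^{-3/4}$.*

*In both cases, an error of this order occurs in the carpool share when carpools travel free.*

We give the intuition here and the complete proof in Appendix A. Perturb the uniform density by random signs on squares of side $1/N$. When $N^2$ is a large multiple of $K$, a model with $K$ classes cannot follow most of these perturbations.

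A triangle meets about $N/L$ squares, so its mass changes by about $(N/L)^{1/2}N^{-2}$. The tolls can include or exclude each of $L$ triangles separately. The changes therefore add in absolute value, giving $L^{1/2}N^{-3/2}$. The number of segments imposes $L\lesssim E$, and concavity of $\varphi$ imposes $L\lesssim N^{1/2}\approx K^{1/4}$. These constraints produce the two terms of $\varepsilon(K,E)$.

### 3.2 Wardrop equilibria

In equilibrium, latency differences react to the flows. We show that this feedback does not remove the error. Fix a HOT capacity fraction $\rho\in(0,1)$. Consider the Bureau of Public Roads latencies used in [1]:
$$\ell_{\mathrm o,e}(x)=T_e+\alpha_e\Big(\frac{x}{1-\rho}\Big)^4,\qquad \ell_{\mathrm h,e}(x)=T_e+\alpha_e\Big(\frac x\rho\Big)^4 .$$
An agent at level $m$ contributes $1/m$ to the vehicle flow of the chosen lane. In a Wardrop equilibrium, every agent best responds to the latency differences induced by these flows. Indifferent agents may split arbitrarily.

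A *scenario* consists of tolls under which carpools travel free, together with coefficients $\alpha_e>0$ satisfying $\sum_e\alpha_e\le4$.

**Theorem 2.** *Let $E\ge2$, and let $\mathcal M$ be a linear model with $K$ classes. There is $f\in\mathcal F$ such that the following holds for every $\nu\in\mathcal M$ with $\nu\{\beta=0\}=0$. In some scenario, the population $f$ has an equilibrium that differs from every equilibrium of $\nu$ by at least $c\,\varepsilon(K,E)$, in the carpool share or in a lane flow. Here $c$ also depends on $\rho$.*

The scenario may depend on $\nu$. Since $\sum_e\alpha_e$ is bounded, the error does not come from steep latency functions.

## 4 A matching upper bound for any number of occupancy levels

We construct the classes by drawing independent uniform points $z_1,\dots,z_K$ from a unit cube. Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs, and write $S(g)=K^{-1}\sum_k\sigma_kg(z_k)$. The first lemma shows that fitting the masses removes the sampling error on a whole subspace.

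**Lemma 3.** *Let $\mathcal S$ be a family of subsets of the cube. Let $\Pi$ be the $L^2$ projection onto a finite-dimensional space of bounded functions containing the constants, and let $\kappa$ be its kernel. Suppose that $\Gamma>0$ and*
$$A:=\mathbb E\sup_z|S(\kappa(z,\cdot))|\le\frac1{160B^2},\qquad \mathbb E\sup_{R\in\mathcal S}|S(1_R-\Pi1_R)|\le\Gamma .$$
*Then, with probability at least $0.9$, every density $f$ with $1/B\le f\le B$ admits a probability vector $d$ such that*
$$\sup_{R\in\mathcal S}\Big|\int_Rf-\sum_kd_k1_R(z_k)\Big|\le160B^3\,\Gamma .$$

We apply the lemma only to families with a Borel parametrization, for which the suprema involved are measurable.

The second lemma supplies the subspace. A *section* is a set
$$\{(\gamma_2,\dots,\gamma_M)\in[0,1]^{M-1}:\ \gamma_m+v_m\le\gamma_l+v_l\text{ for }l=1,\dots,M\},$$
where $1\le m\le M$ and $v\in\mathbb R^M$. Fixing $\beta\in I$ in (2) gives a section.

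**Lemma 4.** *For each $P\ge3$ there is a symmetric set $\Xi\subset\mathbb Z^{M-1}\cap[-CP,CP]^{M-1}$, containing $0$, with $|\Xi|\le CP\log^{M-2}P$ and the following property. The Fourier coefficients of the indicator $g$ of any section satisfy*
$$\sum_{\xi\notin\Xi}|\hat g(\xi)|^2\le CP^{-1}\log^{M-2}P,\qquad\sum_{\xi\in\Xi}|\hat g(\xi)|\le C\log^{M-1}P .$$

**Theorem 3.** *Under Assumption 1, let $\mathcal M$ be the linear model whose classes are $K$ independent uniform points of $Z$. With probability at least $0.9$,*
$$\operatorname{err}(\mathcal M)\le C\,\varepsilon(K,E)\log^{M+1}K .$$

Theorems 1 and 3 give (1). Intuitively, resolving the value of time to precision $1/P$ takes $P$ intervals. By Lemma 4, resolving all carpool disutilities together takes only about $P$ frequencies per interval. A subspace of dimension about $P^2$ therefore suffices for every $M$.

We close with two comparisons. The first concerns the grid of [1].

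**Proposition 1.** *Divide each axis of $Z$ into equal intervals, and let the classes of $\mathcal M$ be uniform on the resulting $K$ cells. Then $\operatorname{err}(\mathcal M)\ge cK^{-1/M}$. Moreover, some affine density in $\mathcal F$ is at distance at least $cK^{-2/M}$ from $\mathcal M$.*

For fixed $E$ and $M\ge3$, the grid is thus asymptotically worse than random classes even on affine densities. The second comparison shows that the lower bound with free carpools needs the second segment.

**Proposition 2.** *Let $E=1$ and $M=2$, and restrict $\mathcal R$ to tolls under which carpools travel free. Then some linear model with $K$ classes has $\operatorname{err}(\mathcal M)\le CK^{-1}\log^5K$.*

## 5 Concluding remarks

Under Assumption 1, we have determined up to logarithms the worst-case number of classes needed to represent one population on a multi-segment HOT highway. This number grows with the number of segments until it saturates, and its exponents do not depend on the number of occupancy levels.

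Our results concern approximation. Theorem 3 shows that good masses exist, but not that a given data set identifies them. The densities in our lower bound oscillate on a fine scale, and we have not determined the optimal rates under smoothness bounds. We also leave open whether Theorem 2 holds when the latency functions are fixed and only the tolls vary.

## Appendix A. Proof of Results

We use four published facts.

* **(F1)** Talagrand's inequality [14, Ch. 4]. If $G$ is convex and $\Lambda$-Lipschitz in the Euclidean norm, and $\sigma$ is a vector of independent uniform signs, then $\Pr[G(\sigma)\le\mathbb EG(\sigma)-t]\le C\exp(-ct^2/\Lambda^2)$ for $t>0$.
* **(F2)** Symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12]. For a class $\mathcal G$ of functions, $\mathbb E\sup_{\mathcal G}\big|\int g_+-K^{-1}\sum_kg_+(z_k)\big|\le4\,\mathbb E\sup_{\mathcal G}|S(g)|$.
* **(F3)** Bernstein's maximal inequality [16, Lemma 19.33]. If $\mathcal G$ is finite, $H=\log(2|\mathcal G|)$, and all $g\in\mathcal G$ have $\|g\|_2\le v$ and $\|g\|_\infty\le b$, then $\mathbb E\max_{\mathcal G}|S(g)|\le C(v\sqrt{H/K}+bH/K)$.
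* **(F4)** Bronshtein's theorem [17]. The concave $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be covered by $\exp(C\eta^{-1/2})$ sup-norm balls of radius $\eta\le1$.

We put $\lambda=1-1/B$. Then $1+\lambda u\in[1/B,B]$ whenever $|u|\le1$.

***Proof of Lemma 1.*** Let $y=\psi(x)$ be a concave polygonal curve over a subinterval of $[0,1]$, possibly a single point. Suppose it has values in $[0,20]$, slopes in $[0,10]$, and at most $E$ vertices including its endpoints. In the $(\beta,\gamma_*)$ plane, join its left endpoint to the origin and continue horizontally from its right endpoint.

By (3), the first piece has slope in $[a,1]$ and the others have slopes in $[0,a/2]$. The extended curve is therefore concave, nondecreasing and at most $2a$. It is a test curve, with the kinks as $\theta_e$ and the drops in slope as $\delta_e$. If there are fewer than $E$ kinks, we split one drop among several segments.

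*Case $L=1$.* Let $p_0,p_1,p_2$ be the vertices of $\Delta_1(s,b)$ from left to right. Write $[p,q]$ for the test curve extending the line segment $pq$, and $[p]$ for the one extending the point $p$. Comparing the curves on the four intervals cut out by the vertices gives
$$\mu(\Delta_1(s,b))=Q_\mu([p_0,p_1])+Q_\mu([p_1,p_2])-Q_\mu([p_0,p_2])-Q_\mu([p_1]).$$
Hence $\|\mu\|_*\le4D(\mu)$.

*Case $2L+1\le E$.* Let $q$ be the piecewise linear interpolant of $x^2$ at $x_0,\dots,x_L$. For $(s_0,b_0)\in[3,6]\times[0,6]$ and $J\subset\{1,\dots,L\}$, put
$$\psi_J(x)=b_0+s_0x-q(x)+\sum_{j\in J}t_j(x).$$
The slope of $-q$ drops by $2/L$ at each interior node. The tents have slopes $\pm2L/N$, and $2L/N\le1/(2L)$. So $\psi_J$ is concave, with at most $2L+1$ vertices, slopes in $[0,7]$ and values in $[0,13]$.

The endpoints of $\psi_J$ do not depend on $J$. Its extension $\varphi_J$ therefore satisfies
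$$Q_\mu(\varphi_J)-Q_\mu(\varphi_\emptyset)=\sum_{j\in J}\mu(\Delta_j(s_j,b_j)),$$
where $s_j=s_0-(2j-1)/L$ and $b_j=b_0+s_0x_{j-1}-x_{j-1}^2$. Take $J$ to index the positive terms, then the negative terms, and subtract. This gives
$$\sum_{j=1}^L|\mu(\Delta_j(s_j,b_j))|\le2D(\mu).$$
Each map $(s_0,b_0)\mapsto(s_j,b_j)$ preserves area. Its image contains $[3,4]\times[5,6]$, because $(2j-1)/L\in[0,2]$ and $s_0x-x^2\in[0,5]$ for $x\in[0,1]$. Integrating over the rectangle of $(s_0,b_0)$, which has area $18$, proves the lemma. $\square$

***Proof of Lemma 2.*** Tile $[0,1]\times[5,11]$ by $6N^2$ squares of side $1/N$. This rectangle contains every triangle in the definition of $\|\cdot\|_*$. On square $i$, let $\chi_i=\sin(\pi X)\sin(2\pi Y)$ in local coordinates $(X,Y)\in[0,1]^2$, and let $\chi_i=0$ elsewhere. For a real vector $\sigma$, put $u_\sigma=\sum_i\sigma_i\chi_i$. We define $\|u_\sigma\|_*$ using the planar measure $u_\sigma\,dx\,dy$.

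*Step 1: an upper bound for all $\sigma$.* Write $u=u_\sigma$ and $F_j(s,b)=\int_{\Delta_j(s,b)}u$, for all real $s,b$. Take Fourier transforms in $b$ and in $y$:
$$\hat F_j(s,\xi)=\int_{I_j}\exp\big(2\pi\mathrm i\,\xi s(x-x_{j-1})\big)\,\hat u(x,\xi)\Big(\int_0^{t_j(x)}\exp(2\pi\mathrm i\,\xi v)\,dv\Big)dx .$$
The inner integral has modulus at most $1/N$. Plancherel's identity in $b$ and then in $s$ yields
$$\iint_{\mathbb R^2}F_j^2\le N^{-2}\int_{I_j}\int_{\mathbb R}\frac{|\hat u(x,\xi)|^2}{|\xi|}\,d\xi\,dx .$$

Let $U(x,y)=\int_{-\infty}^yu(x,v)\,dv$. It vanishes when $y$ is a multiple of $1/N$, so $\|U(x,\cdot)\|_2\le N^{-1}\|u(x,\cdot)\|_2$. Also $|\hat u|/|\xi|=2\pi|\hat U|$. By Cauchy–Schwarz, the integral over $\xi$ is at most $2\pi N^{-1}\|u(x,\cdot)\|_2^2$.

We apply Cauchy–Schwarz once more, over $(j,s,b)$, and use $\|u\|_2\le N^{-1}\|\sigma\|_2$. We obtain
$$\|u_\sigma\|_*\le\sqrt{2\pi}\;rN^{-1}\|\sigma\|_2 .\tag{4}$$

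*Step 2: a lower bound for random signs.* Since $N/L$ is a multiple of $4$, exactly $N/2$ columns of squares lie over the middle halves of the intervals $I_j$. On these columns, $t_j\ge1/(2N)$.

Fix a square $i$ in such a column and a slope $s\in[3,4]$. Let $F(b)=\int_{\Delta_j(s,b)}\chi_i$. A point $(x,y)$ with $x\in I_j$ lies in the triangle exactly when
$$y-s(x-x_{j-1})-t_j(x)<b\le y-s(x-x_{j-1}).\tag{5}$$
So $F$ is supported on an interval of length at most $6/N$. Because $\int\chi_i\,dy=0$, we have $\int F\,db=0$ and
$$\Big|\int bF(b)\,db\Big|=\Big|\iint\chi_i(x,y)\,t_j(x)\,y\,dx\,dy\Big|\ge\frac{1}{2\pi^2N^4}.$$
Measuring $b$ from the center of the support gives $\int|F|\,db\ge1/(6\pi^2N^3)$.

The other squares of the column give translates of $F$ by multiples of $1/N$. The sum over the column of $\int_5^6|\int_{\Delta_j(s,b)}\chi_i|\,db$ therefore equals $N\int|F|\,db$. Summing over the $N/2$ columns,
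$$\sum_j\int_3^4\!\!\int_5^6\sum_i\Big|\int_{\Delta_j(s,b)}\chi_i\Big|\,db\,ds\ge\frac1{12\pi^2N}.$$
Each triangle meets at most $7$ squares per column, hence at most $7N/L$ squares. For independent uniform signs, Khintchine's inequality and Cauchy–Schwarz give $\mathbb E|\sum_{i\le n}\sigma_iw_i|\ge(2n)^{-1/2}\sum_{i\le n}|w_i|$. Therefore
$$\mathbb E\|u_\sigma\|_*\ge\frac{(14N/L)^{-1/2}}{12\pi^2N}=c_0r\tag{6}$$
for an absolute constant $c_0>0$.

*Step 3: the packing.* Let $G(\sigma,\sigma')=\|u_\sigma-u_{\sigma'}\|_*$. This function is convex. By (4), it is $(Cr/N)$-Lipschitz, and it is at most $Cr$ on sign vectors. For independent random sign vectors, (6) and Jensen's inequality give $\mathbb EG\ge c_0r$. By (F1),
$$\Pr[G\le c_0r/2]\le C\exp(-cN^2).$$
Draw $\lceil\exp(c_2N^2)\rceil$ sign vectors independently, with $c_2$ small. For $N\ge N_0$, a union bound shows that with positive probability all pairs have $G>c_0r/2$.

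For each of these vectors, define
$$f_\sigma(z)=1+\lambda\,u_\sigma(x,y)\prod_{m=2}^{M-1}(2\gamma_m-1)_+,$$
where $(x,y)$ is computed from $(\beta,\gamma_M)$ by (3). This function is continuous, has integral $1$, and lies in $[1/B,B]$. Wherever $f_\sigma\ne1$, we have $\gamma_M<1/2<\gamma_m$ for $2\le m<M$, so $\gamma_*=\gamma_M$. Changing variables gives
$$\|f_\sigma-f_{\sigma'}\|_*=\lambda\,\frac{a^3}{20}\,4^{2-M}\,G(\sigma,\sigma').\qquad\square$$

***Proof of Theorem 1.*** The argument works for any fixed $a$, and here we take $a=1/4$. Put
$$L=\max\big\{1,\ \min\{\lfloor(E-1)/2\rfloor,\lfloor K^{1/4}\rfloor\}\big\}.$$
Then $L\ge\frac14\min\{E,K^{1/4}\}$ and $4L^2\le4\sqrt K$.

(a) Let $N$ be the least multiple of $4L^2$ with $N\ge C_0\sqrt K$, where $C_0\ge N_0$ is a large constant. Then $N\le(C_0+4)\sqrt K$, so $r\ge c\,\varepsilon(K,E)$.

Suppose that every density in Lemma 2 is within $c_1r/4$ of the span of the classes. The approximating measures then have pairwise distances in $[c_1r/2,\ (C_1+c_1/2)r]$. They lie in a seminormed space of dimension at most $K$. Comparing volumes of balls shows that there are at most $(3+4C_1/c_1)^K$ of them. This is less than $\exp(c_2N^2)$ when $C_0$ is large, a contradiction.

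Hence some $f\in\mathcal F$ has $\|f-\nu\|_*\ge c_1r/4$ for all $\nu\in\mathcal M$. By Lemma 1,
$$D(f-\nu)\ge c\,\varepsilon(K,E)\quad\text{for all }\nu\in\mathcal M.\tag{7}$$

(b) Now let $N$ be the least multiple of $4L^2$ with $N\ge C_0\sqrt{K\log K}$. Then $r\ge c\,\varepsilon(K,E)(\log K)^{-3/4}$.

The two endpoints in (5) are Lipschitz in $(x,y)$ with an absolute constant, and they coincide at the ends of $I_j$. Consequently, moving a unit point mass a distance $t$ in $Z$ changes it by at most $Ct$ in $\|\cdot\|_*$. A unit point mass also has seminorm at most $1$.

Round locations to precision $cr$ and masses to precision $cr/K$. This gives a list of at most $(CK/r)^{(M+1)K}$ measures that comes within $c_1r/8$ of every member of $\mathcal M$. Since $1/r\le N^{3/2}$, the list has fewer than $\exp(c_2N^2)$ entries when $C_0$ is large.

No entry is within $3c_1r/8$ of two densities from Lemma 2. So one of these densities is at distance at least $c_1r/4$ from all of $\mathcal M$. Lemma 1 completes the proof. $\square$

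***Proof of Theorem 2.*** Take $a=\rho/(16BM)$, and let $f$ satisfy (7). Define
$$G(x_{\mathrm o},x_{\mathrm h})=\Big(\frac{x_{\mathrm o}}{1-\rho}\Big)^4-\Big(\frac{x_{\mathrm h}}\rho\Big)^4 .$$
Let $\Lambda/2$ be a Lipschitz constant of $G$ on $[0,1]^2$ in the maximum norm, and let $0<\eta\le1/(4\Lambda)$. Suppose that, in every scenario, every equilibrium of $f$ is within $\eta$ of some equilibrium of $\nu$ in the carpool share and in all lane flows. We show that $D(f-\nu)\le C\eta$. This contradicts (7) when $\eta$ is a small multiple of $\varepsilon(K,E)$.

Fix a test curve $\varphi$ with its $(\delta,\tau)$, and a factor $\zeta\in[1/2,2]$. Let $f$ best respond to $(\zeta\delta,\zeta\tau)$. Every agent with $\beta\le1-a$ and $\gamma_*\ge4a$ drives alone in the ordinary lane. The remaining agents have mass at most $4BMa=\rho/4$. The flows $x_e=(x_{\mathrm o,e},x_{\mathrm h,e})$ therefore satisfy $G(x_e)\ge1/2$.

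Set $\alpha_e=\zeta\delta_e/G(x_e)$, so that $\sum_e\alpha_e\le4$. With tolls $\zeta\tau$, this is a scenario in which the best response above is an equilibrium. Its carpool share is $Q_f(\zeta\varphi)$.

In the nearby equilibrium of $\nu$, the latency differences satisfy $|\delta_e'-\zeta\delta_e|\le\Lambda\eta\,\zeta\delta_e$. The curve $\tilde\varphi(\beta)=\sum_e\min\{\beta\delta_e',\zeta\tau_{e,1}\}$ thus obeys
$$(1-\Lambda\eta)\,\zeta\varphi\le\tilde\varphi\le(1+\Lambda\eta)\,\zeta\varphi .$$
In that equilibrium, agents with $\gamma_*<\tilde\varphi(\beta)$ carpool and agents with $\gamma_*>\tilde\varphi(\beta)$ do not.

* For $\zeta=1+2\Lambda\eta$, we have $\tilde\varphi\ge\varphi$. Hence $Q_\nu(\varphi)\le Q_f(\zeta\varphi)+\eta$.
* For $\zeta=1-2\Lambda\eta$, we have $\tilde\varphi<\varphi$ on $(0,1]$. Since $\nu\{\beta=0\}=0$, we get $Q_\nu(\varphi)\ge Q_f(\zeta\varphi)-\eta$.

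Finally, $f\le B$ gives $|Q_f(\zeta\varphi)-Q_f(\varphi)|\le C|\zeta-1|$. Therefore $|Q_f(\varphi)-Q_\nu(\varphi)|\le C\eta$ for every test curve. $\square$

***Proof of Lemma 3.*** Let $W$ be the convex hull of $\{\pm1_R:R\in\mathcal S\}$. Let $W'$ consist of the functions in $W$ plus arbitrary constants. For $g\in W'$, splitting $g=(g-\Pi g)+\Pi g$ gives
$$|S(g)|\le\sup_R|S(1_R-\Pi1_R)|+\|g\|_1\sup_z|S(\kappa(z,\cdot))| .$$
Put $t=160B^2\Gamma$, and apply (F2) to $\mathcal G=\{g\in W':\|g\|_1\le t\}$. The resulting bound is $4(\Gamma+tA)\le t/(20B^2)$. By Markov's inequality, with probability at least $0.9$,
$$\int g_+\le K^{-1}\sum_kg_+(z_k)+\frac t{2B^2}\quad\text{for all }g\in\mathcal G .\tag{8}$$

Assume (8), and fix any admissible $f$. We claim that $\int fg\le Bt$ whenever $g\in W'$ is nonpositive at all sample points. This is clear if $\|g\|_1\le t$. Otherwise, $\tilde g=tg/\|g\|_1$ belongs to $\mathcal G$. By (8), $\int\tilde g_+\le t/(2B^2)$, so $\int\tilde g_-\ge t/2$. Then
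$$\int f\tilde g\le B\cdot\frac t{2B^2}-\frac1B\cdot\frac t2=0,$$
which proves the claim.

The set $W$ is convex, and the simplex is compact and convex. The minimax theorem gives
$$\min_d\sup_{g\in W}\Big(\int fg-\sum_kd_kg(z_k)\Big)=\sup_{g\in W}\int f\cdot\Big(g-\max_kg(z_k)\Big)\le Bt .$$
Since $W$ contains $\pm1_R$, the lemma follows. $\square$

***Proof of Lemma 4.*** Write $\langle t\rangle=1+|t|$. If $m=1$, the section is a box, and $|\hat g(\xi)|\le C\prod_l\langle\xi_l\rangle^{-1}$.

If $m\ge2$, fix $\gamma_m$. For each $l\notin\{1,m\}$, integrate $\exp(-2\pi\mathrm i\,\xi_l\gamma_l)$ over $[0,1]\cap[\gamma_m+v_m-v_l,\infty)$. The result has the form
$$\langle\xi_l\rangle^{-1}\big(p_l(\gamma_m)+q_l(\gamma_m)\exp(-2\pi\mathrm i\,\xi_l\gamma_m)\big).$$
For $\xi_l\ne0$, the functions $p_l,q_l$ are bounded multiples of the indicator of an interval. For $\xi_l=0$, we take $q_l=0$, and $p_l$ is monotone with values in $[0,1]$. In both cases their suprema and total variations are bounded by an absolute constant.

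Multiply these expressions together with the indicator of $\gamma_m\le v_1-v_m$, and expand. Integration by parts in $\gamma_m$ gives
$$|\hat g(\xi)|\le C\sum_{J\subset\{2,\dots,M\}\setminus\{m\}}\Big\langle\xi_m+\sum_{l\in J}\xi_l\Big\rangle^{-1}\prod_{l\notin\{1,m\}}\langle\xi_l\rangle^{-1}.$$

Thus every section satisfies $|\hat g(\xi)|\le C/w(\xi)$. Here $w(\xi)=\min_U\prod_l\langle(U\xi)_l\rangle$, and $U$ ranges over a fixed finite set of integer matrices of determinant $1$.

For $t\ge1$, induction on the dimension shows that at most $Ct(1+\log t)^{M-2}$ integer vectors have $\prod_l\langle\xi_l\rangle\le t$. Each $U$ permutes the integer vectors, so a bound of the same form holds for $\{w\le t\}$. Take $\Xi=\{w\le P\}$. Summing over the shells $2^j\le w<2^{j+1}$ gives both estimates. $\square$

***Proof of Theorem 3.*** We may assume that $K$ is large, since $\operatorname{err}(\mathcal M)\le1$. Write $\varepsilon=\varepsilon(K,E)$.

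*Step 1: the subspace.* Let $P=\lfloor c_3K^{1/2}(\log K)^{-(M-1)/2}\rfloor$, with $c_3\in(0,1)$ small. Divide the range of $\beta$ into $P$ equal intervals. Let $V$ consist of the real functions that, on each interval, are independent of $\beta$ and are trigonometric polynomials in $\gamma$ with frequencies in $\Xi$. Its dimension $n=P|\Xi|$ satisfies $n\log K\le Cc_3^2K$.

The kernel of the projection $\Pi$ onto $V$ is
$$\kappa(z,z')=P\cdot1\{\beta,\beta'\text{ lie in the same interval}\}\sum_{\xi\in\Xi}\exp\big(2\pi\mathrm i\,\xi\cdot(\gamma-\gamma')\big).$$
Hence $|\kappa|\le n$ and $\|\kappa(z,\cdot)\|_2^2=n$.

The function $z\mapsto S(\kappa(z,\cdot))$ belongs to $V$. By Bernstein's inequality for trigonometric polynomials, its sup norm is at most twice its maximum modulus on a fixed grid of $CP^M$ points. So (F3) gives
$$A\le C\big(\sqrt{n\log K/K}+n\log K/K\big).$$
This is at most $1/(160B^2)$ when $c_3$ is small.

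Let $R\in\mathcal R$. On each interval, replace the slices of $R$ by the slice at the midpoint. The functions $\varphi_l$ are $1$-Lipschitz, so this changes $R$ by a set of volume at most $C/P$. Truncating the Fourier series of the midpoint slices and using Lemma 4 gives the first bound below:
$$\|1_R-\Pi1_R\|_2^2\le CP^{-1}\log^{M-2}K,\qquad\|\Pi1_R\|_\infty\le C\log^{M-1}K.\tag{9}$$
The second bound holds because $\Pi1_R$ is, on each interval, an average of truncated Fourier series of slices.

*Step 2: nets.* Let $j_0=\lceil\log_4P\rceil$ and $j_1=\lceil\frac34\log_4K\rceil$. For $j_0\le j\le j_1$, put $H_j=\min\{2^j,E\log K\}$.

The data $(\varphi_1,\dots,\varphi_M,\theta)$ in (2) admit a $4^{-j}$-net in the sup norm of size at most $\exp(CH_j)$. Indeed, (F4) gives a net of size $\exp(C2^j)$, which suffices if $E>2^j$. If $E\le2^j$, we can also round each $\delta_e$ and each $\min\{1,\tau_{e,m}/m\}$ to precision $c4^{-j}/E$. This gives a net of size $\exp(CE\log K)$. After adjusting constants, we may take the net points to come from actual response regions.

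For $R\in\mathcal R$, let $R_j$ be the region of a nearest net point with the same level and the same type of interval. Denote its data by $\tilde\varphi_l$ and $\tilde\theta$. Regardless of ties, $R\triangle R_j$ is contained in
$$T(R_j)=\{|\beta-\tilde\theta|\le4^{-j}\}\cup\bigcup_{l\ne m}\{|\gamma_m-\gamma_l+\tilde\varphi_m(\beta)-\tilde\varphi_l(\beta)|\le2\cdot4^{-j}\}.$$
This set has volume at most $C4^{-j}$.

*Step 3: chaining.* Decompose
$$1_R=1_{R_{j_0}}+\sum_{j=j_0+1}^{j_1}\big(1_{R_j}-1_{R_{j-1}}\big)+\big(1_R-1_{R_{j_1}}\big),$$
and apply $\mathrm{Id}-\Pi$ to each term. Set the last term aside for now.

The term of index $j$ ranges over at most $\exp(CH_j)$ functions. By (9), its sup norm is at most $C\log^{M-1}K$. Its $L^2$ norm is at most $C2^{-j}\log^{(M-2)/2}K$. This follows from (9) when $j=j_0$, and otherwise from Step 2 and the fact that $\mathrm{Id}-\Pi$ is an $L^2$ contraction.

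Since $H_{j+1}\le2H_j$, fact (F3) bounds the total contribution of these terms to $\mathbb E\sup_R|S(1_R-\Pi1_R)|$ by
$$C\,2^{-j_0}\sqrt{H_{j_0}/K}\,\log^{(M-2)/2}K+C\,\frac{H_{j_1}}K\log^MK .$$
We have
$$2^{-j_0}\le CK^{-1/4}\log^{(M-1)/4}K,\qquad H_{j_0}\le C\min\{E,K^{1/4}\}\log K .$$
So the first part is at most $C\varepsilon\log^{3(M-1)/4}K$. Also
$$H_{j_1}/K\le CK^{-1}\min\{E,K^{3/8}\}\log K\le C\varepsilon\log K .$$
So the second part is at most $C\varepsilon\log^{M+1}K$.

It remains to treat $g=1_R-1_{R_{j_1}}$. The quantity $|S(g)|$ is at most the fraction of sample points in $T(R_{j_1})$, a set of volume at most $CK^{-3/4}$. By (F2) and (F3), the expected maximum of this fraction is at most $C(K^{-3/4}+H_{j_1}/K)$. Moreover, $|S(\Pi g)|\le\|g\|_1\sup_z|S(\kappa(z,\cdot))|$, which contributes at most $CK^{-3/4}A$.

Lemma 3 therefore applies with $\Gamma=C\varepsilon\log^{M+1}K$. $\square$

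***Proof of Proposition 1.*** Some coordinate $u$ of $Z$ is divided into $n\le K^{1/M}$ intervals. Take $\delta=(1,0,\dots,0)$ and $\theta\in[0,1/2]$. Let $R_\theta$ be the region of solo drivers in the HOT lane of segment $1$, under the following tolls.

* If $u=\beta$, set $\tau_{1,m}/m=\theta$ for all $m$. Then $R_\theta=\{\beta>\theta\}$.
* If $u=\gamma_l$, set $\tau_{1,l}/l=1/2-\theta$ and $\tau_{1,m}/m=1/2$ for $m\ne l$. Then $R_\theta=\{\beta>1/2,\ \gamma_l\ge\theta\}$.

For $\nu\in\mathcal M$, the mass $\nu(R_\theta)$ is affine in $\theta$ on $[0,1/(2n)]$. Its second difference at $\theta=0,\,1/(4n),\,1/(2n)$ is therefore zero.

For $f=1+\lambda\sin(4\pi nu)$, the same second difference has modulus at least $\lambda/(2\pi n)$. For $f=1+\lambda(2u-1)$, it has modulus at least $\lambda/(16n^2)$. In either case this modulus is at most $4\operatorname{dist}(f,\nu)$. $\square$

***Proof of Proposition 2.*** We may assume that $K$ is large. Let $J=\lceil\log_2K\rceil$ and $K'=\lfloor K/J^2\rfloor$. Consider the blocks $(2^{-i},2^{1-i}]\times(2^{-j},2^{1-j}]$ with $1\le i,j\le J$. They carry all but at most $2B/K$ of the mass.

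On each block, use the coordinates $X=i+\log_2\beta$ and $Y=j+\log_2\gamma_2$. The conditional density of $(X,Y)$ lies in $[1/(4B^2),4B^2]$.

Up to null sets, the agents in the ordinary lane form a set $\{X\le v,\ Y\ge X+v'\}$, and the toll payers form a set $\{X\ge v,\ Y\ge v''\}$. We may take $v,v',v''\in[-2,2]$. Both sets are sections in the sense of Lemma 4 with three levels. The carpoolers are the complement of their disjoint union.

Apply Lemma 3 on the block, with $K'$ points and $4B^2$ in place of $B$. Let $\Pi$ be the Fourier truncation of Lemma 4 with $P=cK'/\log^2K'$. As in the proof of Theorem 3, the condition on $A$ holds when $c$ is small. Lemma 4 gives
$$\|1_R-\Pi1_R\|_2^2\le C\log^3K'/K',\qquad\|\Pi1_R\|_\infty\le C\log^2K'.$$

Round $v,v',v''$ to precision $1/K'$. Apply (F3) to the resulting $O(K'^3)$ regions, and treat the rounding error like the last term in Step 3 of that proof. This gives $\Gamma\le C\log^3K'/K'$.

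So each block contains $K'$ points, independent of $f$, that represent its conditional distribution with error at most $C\log^5K/K$. We mix the blocks with their true masses and place the remaining mass on any one of the points. $\square$
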